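\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Qu}{Question}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\def\E{{\mathbb E}}
\def\ME{\mathcal{ME}}
\def\PH{\mathcal{PH}}
\def\osc{\operatorname{osc}}
\def\eps{\varepsilon}
\def\CL{Cram\'er-Lundberg }
\def\qed{\hfill$\Box$\medskip}

\begin{document}

\title{On the worst case error of matrix exponential and phase-type approximations of ruin probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the ultimate ruin probability of a spectrally negative L\'evy process with positive mean can be approximated by that of a \CL process whose claims have order $n$. The error is the oscillation of the difference of the two ruin probabilities, which is within a factor $2$ of the uniform error.

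With {\bf matrix exponential claims}, an error $C/n$ can always be achieved, where $C$ is an absolute constant, and the worst case error is at least $1/(n+1)$. With {\bf phase-type claims}, the worst case error is asymptotic to $\sqrt{r^5/(2\pi n)}$, where $r=(\sqrt5-1)/2$. It is approached by deterministic claims placed on widely separated scales. The upper bounds need no assumption on the tails, the load or the variation of the paths.
\end{abstract}

{\bf keywords:} spectrally negative L\'evy process; ruin probability; admissible approximation; matrix exponential distribution; phase-type distribution; Renyi approximation; minimax error

\section{Introduction}

{\bf Motivation:} Let $X$ be a spectrally negative L\'evy process with $X(0)=0$ and $\E X(1)>0$. Let $L=-\inf_t X(t)$ be its aggregate loss, and $\Psi(x)=P[L>x]$ its ruin probability. A standard way of computing $\Psi$ is to replace $X$ by a process with a rational Laplace exponent. The result is matrix exponential. It is also admissible, since it is itself a ruin probability.

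Avram, Horv\'ath and Pistorius \cite{AHP} review the one-exponential approximations of Renyi and De Vylder, and add a two-exponential one for the perturbed model. They ask what stands in the way of higher orders, and they discuss whether it is best to approximate the claims, the ladder heights or $L$ itself. This leads to the following problem.

\begin{Qu}\label{q:1}
What accuracy can be guaranteed at order $n$, simultaneously for all spectrally negative processes with positive mean? How much is lost if admissibility is ensured by using phase-type claims?
\end{Qu}

It is not clear that anything can be guaranteed. A general law on $[0,\infty)$ cannot be approximated uniformly, because of its atoms. Moreover, the Pollaczek-Khinchine series multiplies a uniform error in the ladder law by $\rho/(1-\rho)$, where $\rho$ is the load. This factor blows up in heavy traffic, and is meaningless for paths of infinite variation.

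\vskip.1truecm{\bf Order and error.} Let $\ME_n$ consist of the following processes with positive mean: the \CL processes with matrix exponential claims of order at most $n$, and the Brownian perturbed ones with claims of order at most $n-1$. The transforms of their ruin probabilities have at most $n$ poles. Define $\PH_n\subset\ME_n$ likewise, with phase-type claims and the number of phases as order. The approximations of Renyi and De Vylder come from $\PH_1$, and that of \cite[Thm 1]{AHP} comes from $\PH_2$.

We measure the error by
$$\osc(\tilde\Psi-\Psi)=\sup_{x\ge0}(\tilde\Psi-\Psi)-\inf_{x\ge0}(\tilde\Psi-\Psi).$$
This is Kuiper's distance, the largest error made on the probability that $L$ falls in an interval. It lies between $\|\tilde\Psi-\Psi\|_\infty$ and twice that number. Let $E_n^{ME}(X)$ and $E_n^{PH}(X)$ be its infima over $\tilde X\in\ME_n$ and over $\tilde X\in\PH_n$.

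\vskip.1truecm{\bf Earlier error bounds.} Phase-type L\'evy processes are dense \cite{AAP}, and the convergence of their scale functions is studied in \cite{EY}. The closest quantitative result is that of Vatamidou, Adan, Vlasiou and Zwart \cite{VAVZ}. For the \CL model with completely monotone claims, they obtain an error of order $\rho/((1-\rho)n)$ with $n$ phases. Model dependent bounds are given in \cite{PRXY} for Erlang scale mixtures, and in \cite{Mak} for approximations of De Vylder type. Hackmann and Kuznetsov \cite{HK} prove exponential convergence of Pad\'e approximations of the Laplace exponent, for completely monotone jumps with light tails. We know of no earlier bound which is uniform over all processes.

The gap between the two classes is familiar when the target is a constant. The least squared coefficient of variation with $n$ phases is $1/n$, by Aldous and Shepp \cite{AS}, while matrix exponential laws reach order $n^{-2}$, even with real poles \cite{BP}.

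\vskip.1truecm{\bf Contents and contributions.} Our answer to Question \ref{q:1} is
$$\boxed{\frac1{n+1}\le\sup_X E_n^{ME}(X)\le\frac Cn,\qquad \sup_X E_n^{PH}(X)\sim\sqrt{\frac{r^5}{2\pi n}},\quad r=\frac{\sqrt5-1}2.}$$
Section \ref{s:bg} collects the background. Section \ref{s:con} contains the construction, which refines Renyi's approximation separately on each scale of claim sizes. The matrix exponential bounds are Theorem \ref{t:ME}, in Section \ref{s:ME}. The lower one holds even for non-admissible approximations applied directly to $\Psi$. Thus, for matrix exponential approximations, the three methods discussed in \cite{AHP} have the same worst case rate.

The phase-type constant is Theorem \ref{t:PH}, in Section \ref{s:PH}. Its lower bound is proved in Section \ref{s:low}, and concerns approximations of the claims only. Section \ref{s:ex} gives examples and two open questions.

Throughout, $C$ denotes absolute constants, which may change from line to line.

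\section{Ruin theory background}\label{s:bg}

A linear change of time does not affect $L$, so we normalize all processes by $\E X(1)=1$. Let $2b$ be the Gaussian variance, and let $\Pi$ be the L\'evy measure of the claims, viewed on $(0,\infty)$. Put
$$\nu(dz)=z\,\Pi(dz),\qquad T(x)=\int(z-x)_+\,\Pi(dz)=\int\Big(1-\frac xz\Big)_+\nu(dz).$$
The process is described by the pair $(b,\nu)$, subject only to $b\ge0$ and $\int(z\wedge1)\,\nu(dz)<\infty$. A change of monetary unit dilates $\nu$ without changing its mass. A {\bf \CL process} has $b=0$ and $\Pi$ finite. Its premium rate is $1+\|\nu\|$, and its load is $\rho=\|\nu\|/(1+\|\nu\|)$.

\vskip.1truecm{\bf The Pollaczek-Khinchine formula.} Let $\mu$ be the law of $L$, let $F=1-\Psi$, and let $^*$ denote Laplace transforms. Then \cite[Ch. 8]{Kyp}
\begin{equation}\label{PK}
\mu^*(s)=\frac1{\phi(s)},\qquad \phi(s)=1+bs+sT^*(s)=1+bs+\int u(sz)\,\nu(dz),
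\end{equation}
where $u(y)=1-(1-e^{-y})/y$. So $L$ is distributed as a subordinator with drift $b$ and L\'evy tail $T$, evaluated at an independent standard exponential time.

Since $s\Psi^*=1-1/\phi$, two \CL processes satisfy
\begin{equation}\label{pert}
\boxed{\tilde\Psi-\Psi=\mu*\tilde\mu*D,\qquad D=\tilde T-T.}
\end{equation}
Here and below, functions on $[0,\infty)$ are extended by zero. We also use
$$N(x)=1+\nu[x,\infty),\qquad A(x)=1+\int\min(1,z/x)\,\nu(dz).$$
Note that $A\ge N$, that $A$ decreases to $1$, and that $xA(x)$ is nondecreasing.

\begin{Lem}\label{l:reg}
For every $x>0$:

a) Every closed interval of length $x$ has $\mu$-measure at most $F(x)$. Hence $F(2x)\le2F(x)$, and $F(y)/y\le2F(x)/x$ for $y\ge x$.

b) $F(x)\le1/(1+T(x))$ and $F(x)\le e^2/A(x)$.

c) On $(0,\infty)$, $\mu$ has a density $f$, with $f(x)\le4\mu(x/2,x]/x$. The variation of $f$ on $[x/4,x]$ is at most $CF(x)/x$.
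\end{Lem}

{\bf Proof:} a) The measure $\mu$ is the potential measure of the killed subordinator. Apply the strong Markov property at its entrance into the interval.

b) On $\{L\le x\}$, no jump larger than $x$ precedes the killing. This gives the first bound. The function $u$ is concave and increasing, with $u(0)=0$ and $u(1)=1/e$. So $\phi(1/x)\ge A(x)/e$, while $F(x)\le e\,\mu^*(1/x)$.

c) Excursion theory gives
$$F(x)=\exp\Big(-\int_x^\infty H(t)\,dt\Big),$$
where $H(t)$ is the intensity of the excursions from the supremum with depth exceeding $t$ \cite[Sec. 8.2]{Kyp}. Thus $f=FH$, with $H$ nonincreasing. By a),
$$\mu(x/2,x]\ge\tfrac x2F(x/2)H(x)\ge\tfrac x4f(x).$$
In particular $H(x)\le4/x$. The variation of $FH$ on $[x/4,x]$ is at most $2F(x)H(x/4)$. \qed

\begin{Lem}\label{l:red}
Every $\Psi$ is a uniform limit of ruin probabilities of \CL processes whose claims lie in a compact subset of $(0,\infty)$.
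\end{Lem}

{\bf Proof:} Take
$$\nu_t=\nu|_{(t,1/t)}+t^{-1}\Big(2b+\int_{(0,t]}z\,\nu(dz)\Big)\delta_t,$$
and let $t\to0$. By \eqref{PK}, $\phi_t\to\phi$, so $F_t\to F$ on $(0,\infty)$. If $b=0$ and $\nu$ is finite, then $\|\nu_t\|\to\|\nu\|$. Otherwise $\|\nu_t\|\to\infty$. In both cases $F_t(0)\to1/\phi(\infty)=F(0)$. The convergence is uniform, since these are distribution functions and $F$ is continuous on $[0,\infty)$. \qed

\section{A Renyi approximation on each scale}\label{s:con}

In our notation, Renyi's approximation replaces the claims by exponential ones while preserving the mass and the mean of $\nu$. We will preserve these two quantities on each of many blocks of claim sizes, and give more poles to the blocks which weigh more. Distributing poles according to a measure is a standard device in rational approximation \cite{PP}. The next lemma shows which measure to use here. It avoids the factor $\rho/(1-\rho)$ by exploiting cancellation in $D$.

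\begin{Lem}\label{l:stab}
Let $X,\tilde X$ be \CL processes, let $A$ be the function associated with $X$, and put $I(y)=\int_0^yD$. Let $x_0\ge0$. Assume that, for all positive $y\ge x_0$,
$$F(y),\ \tilde F(y)\le\frac K{A(y)},\qquad |D(y)|+\frac{|I(y)|}y\le\eps A(y)^{3/2}.$$
If $x_0>0$, assume also that $|I|\le\eps x_0A(x_0)^{3/2}$ on $[0,x_0]$. Then $|\tilde\Psi-\Psi|\le CK^2\eps$ on $[4x_0,\infty)$.
\end{Lem}

{\bf Proof:} By continuity it suffices to consider positive $x\ge4x_0$. Let $\bar D$ be the average of $D$ over $[0,x/4]$, and put $D_1=(D-\bar D)1_{[0,x/4]}$.

On $[0,x]$ we have $|D-D_1|\le\eps A(x/4)^{3/2}\le8\eps A(x)^{3/2}$. Also $\mu*\tilde\mu[0,x]\le K^2/A(x)^2$. So $D-D_1$ contributes at most $8K^2\eps$ to \eqref{pert}.

The contribution of $D_1$ is $\iint D_1(x-t-t')\,\mu(dt)\,\tilde\mu(dt')$. Its primitive $J(y)=\int_0^yD_1$ vanishes outside $[0,x/4]$. In the region $t'\le x/2$ only $t\in[x/4,x]$ matters, and we integrate by parts in $t$, against $f1_{[x/4,x]}$. In the region $t'>x/2$ we integrate by parts in $t'$, against $\tilde f1_{(x/2,x]}$. By Lemma \ref{l:reg} c), both truncated densities have total variation at most $CK/(xA(x))$. The contribution is therefore bounded by
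\begin{equation}\label{parts}
\frac{CK}{xA(x)}\Big(\big\||J|*\tilde\mu\big\|_\infty+\big\||J|*\mu\big\|_\infty\Big).
\end{equation}

Cover $(0,x/4]$ by $(0,x_0]$ and by the intervals $[y/2,y]\cap[x_0,\infty)$, where $y=2^{-i}x\ge x_0$ and $i\ge2$. On any of these, with right endpoint $y$, we have $|J|\le C\eps yA(y)^{3/2}$. By Lemma \ref{l:reg} a), that interval adds to each norm in \eqref{parts} at most
$$CK\eps\,yA(y)^{1/2}\le CK\eps\,(xy)^{1/2}A(x)^{1/2}.$$
These terms sum to at most $CK\eps xA(x)^{1/2}$. Hence \eqref{parts} is at most $CK^2\eps$. \qed

We need two smoothing kernels, one of Jackson's type and one of Erlang's type.

\begin{Lem}\label{l:ker}
For every integer $k\ge1$ there are positive random variables $Y_z$, $z\in[1,2)$, with densities $q_z$, such that
\begin{equation}\label{ker}
\E|Y_z-z|^3\le Ck^{-3},\qquad \E|1/Y_z-1/z|\le C/k.
\end{equation}
They can be chosen so that either

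(i) every $q_z(y)/y$ is a linear combination of $e^{-y},e^{-2y},\dots,e^{-(12k+1)y}$, or

(ii) every $q_z(y)/y$ is a multiple of an Erlang density with rate $k^2$ and shape at most $2k^2$.
\end{Lem}

{\bf Proof:} (i) For $l=2k+1$, the function $S(t)=\sin(l\arcsin t)/(lt)$ is a polynomial of degree $2k$. It satisfies $|S(t)|\le\min(1,1/|lt|)$ on $[-1,1]$, and $S(t)\ge2/\pi$ for $|t|\le1/l$. Let $q_z(y)$ be proportional to $ye^{-y}S(e^{-y}-e^{-z})^6$. Since
$$C^{-1}(|y-z|\wedge1)\le|e^{-y}-e^{-z}|\le|y-z|,$$
we get
$$q_z(y)\le Ck\,ye^{-y}\min\big\{1,\ k^{-6}(|y-z|\wedge1)^{-6}\big\}.$$
Integration gives \eqref{ker}.

(ii) Let $l=\lceil k^2z\rceil$, and let $Y_z$ be Erlang with shape $l+1$ and rate $k^2$. Its mean is $z+O(k^{-2})$ and its fourth central moment is $O(k^{-4})$, which gives the first bound. The function $q_z(y)/y$ is $k^2/l$ times the density of an Erlang variable $Y'$ with shape $l$ and the same rate. So $\E|1/Y_z-1/z|\le\E|Y'-z|\le C/k$. \qed

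The measure used for distributing the poles is
\begin{equation}\label{w}
w(dz)=N(z)^{-3/2}\nu(dz),\qquad \|w\|\le\int_0^\infty(1+t)^{-3/2}dt=2.
\end{equation}
In Section \ref{s:PH} we will need to modify only a part $\nu^\circ$ of the claims.

\begin{Pro}\label{p:con}
Let $X$ be a \CL process, and let $0<\eps<1/4$. Let $\nu^\circ\le\nu$ have compact support in $(0,\infty)$, and put $w_i=\int_{[2^i,2^{i+1})}N^{-3/2}d\nu^\circ$. The claims described by $\nu^\circ$ can be replaced, the others being kept, so that $\|\tilde\Psi-\Psi\|_\infty\le C\eps$. The density of the new claims can be chosen to be either

(i) a nonnegative linear combination of at most $C/\eps$ real exponentials (with coefficients of both signs), or

(ii) phase-type, with at most $C/\eps+C\eps^{-2}\sum_iw_i^2$ phases.
\end{Pro}

{\bf Proof:} {\bf The blocks.} Let $x_0$ be the smallest integer power of $2$ with $A(x_0)\le(4\eps)^{-2}$. If all powers of $2$ qualify, put $x_0=0$. When $x_0>0$,
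\begin{equation}\label{x0}
A(x_0)\ge A(x_0/2)/2\ge(4\eps)^{-2}/2.
\end{equation}
Cover the part of the support of $\nu^\circ$ in $[x_0,\infty)$ by finitely many consecutive cells $[2^i,2^{i+1})\subset[x_0,\infty)$. A cell of $w$-measure greater than $\eps$ forms a {\bf heavy block}. Cut each maximal run of the other cells into {\bf light blocks} of $w$-measure at most $2\eps$, all but the last having measure at least $\eps$. By \eqref{w}, there are at most $C/\eps$ blocks.

Consider a block $B=[z_-,z_+)$ with $\nu^\circ(B)>0$, and let $Z$ have the law $\nu^\circ|_B/\nu^\circ(B)$. We will replace $\nu^\circ|_B$ by $\nu^\circ(B)$ times the law of a variable $\tilde Z$ with $\E\tilde Z=\E Z$. This changes $T$ by
$$D_B(x)=\nu^\circ(B)\,\E\big[(1-x/\tilde Z)_+-(1-x/Z)_+\big].$$
We have $\int D_B=0$ and $|D_B(x)|\le\nu^\circ(B)\min\{1,x\,\E|1/\tilde Z-1/Z|\}$. For $x\ge z_+$ we also have $|D_B(x)|\le\nu^\circ(B)P[\tilde Z>x]$. We claim that $\tilde Z$ can be chosen so that
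\begin{equation}\label{DB}
|D_B(x)|\le C\eps A(z_+)^{3/2}\min\big\{x/z_-,\ 1,\ (z_+/x)^3\big\}.
\end{equation}

{\bf Light blocks.} Let $\tilde Z$ be Erlang of shape $2$, so that the new claims are exponential. Since $N(z_-)\le(4\eps)^{-2}$,
$$\nu(B)\le2\eps N(z_-)^{3/2}\le N(z_-)/2.$$
Hence $N(z_-)\le2N(z_+)$ and $\nu(B)\le6\eps A(z_+)^{3/2}$. Together with $\E(1/\tilde Z)\le2/z_-$ and $\E\tilde Z^3\le3z_+^3$, this gives \eqref{DB}.

{\bf Heavy blocks.} For $B=[2^i,2^{i+1})$, let $k=1+\lfloor w_i/\eps\rfloor$. Then
$$\nu^\circ(B)/k\le\eps N(z_-)^{3/2}\le3\eps A(z_+)^{3/2}.$$
Take $z_-$ as unit. Given $Z$, draw $Y$ from the density $q_Z$ of Lemma \ref{l:ker}, and put $\tilde Z=Y\,\E Z/\E Y$. By \eqref{ker}, $|\E Y-\E Z|\le C/k$ and $\E Y\ge1/\E(1/Y)\ge1/C$. Therefore
$$\E|\tilde Z-Z|^3\le Ck^{-3},\qquad \E|1/\tilde Z-1/Z|\le C/k.$$
The first bound gives \eqref{DB} for $x\ge4$, and the second gives it for $x\le4$. The new claims use $12k+1$ exponentials in case (i). In case (ii) they are a mixture of Erlang laws with a common rate, which needs at most $2k^2$ phases.

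{\bf The smallest claims.} If $x_0>0$, put $M=x_0^{-1}\int_{(0,x_0)}z\,\nu^\circ(dz)$. Replace $\nu^\circ|_{(0,x_0)}$ by $M$ times the Erlang law with shape $2$ and mean $x_0$. This costs one exponential. The change $D_0$ in $T$ satisfies
$$\int D_0=0,\qquad \int|D_0|\le Mx_0,\qquad |D_0(x)|\le3M(x_0/x)^3\quad(x\ge x_0).$$
By \eqref{x0}, $M\le A(x_0)\le6\eps A(x_0)^{3/2}$.

Summing over the blocks gives the stated orders.

{\bf The error.} The bound \eqref{DB} also holds for $x^{-1}|\int_0^xD_B|$. For $x\le z_+$ this is because the bound is nondecreasing, and for $x>z_+$ it follows from $\int D_B=0$. In the same way, the bound on $D_0(x)$ holds for $x^{-1}|\int_0^xD_0|$ when $x\ge x_0$.

Now $A(z_+)\le A(x)\max(1,x/z_+)$, and the blocks are disjoint, with powers of $2$ as endpoints. Summing two geometric series, we find that $D=D_0+\sum D_B$ satisfies the hypotheses of Lemma \ref{l:stab} on $D$ and $I$, with $C\eps$ in place of $\eps$.

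It remains to bound $\tilde F$. In every block, $\E\tilde Z^2\le C(\E\tilde Z)^2$. The Paley-Zygmund and Jensen inequalities give
$$C\,\E\min(1,\tilde Z/x)\ge\min(1,\E Z/x)\ge\E\min(1,Z/x).$$
For $x\ge x_0$, the smallest claims contribute $Mx_0/x$ to $A(x)$, and their replacement contributes at least $Mx_0/(Cx)$ to $\tilde A(x)$. Thus $\tilde A\ge A/C$ on $[x_0,\infty)$, and Lemma \ref{l:reg} b) gives $F,\tilde F\le C/A$ there.

Lemma \ref{l:stab} now bounds the error on $[4x_0,\infty)$. On $[0,4x_0)$, both $F$ and $\tilde F$ are at most $C/A(4x_0)\le C\eps^2$, by \eqref{x0}. \qed

\section{Matrix exponential approximations}\label{s:ME}

\begin{thm}\label{t:ME}
a) Every spectrally negative L\'evy process with positive mean satisfies $E_n^{ME}(X)\le C/n$ for all $n\ge1$. The approximation can be taken to be a \CL process whose claim density is a linear combination of at most $n$ real exponentials.

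b) Over the processes with positive mean and a completely monotone L\'evy density,
$$\sup_XE_n^{ME}(X)=\sup_XE_n^{PH}(X)=\frac1{n+1}.$$
The lower bound remains true if $\tilde\Psi$ may be any real matrix exponential function of order $n$ vanishing at infinity, admissible or not.
\end{thm}

{\bf Proof:} a) Use Lemma \ref{l:red}, then Proposition \ref{p:con} (i) with $\nu^\circ=\nu$ and $\eps=C/n$. Small values of $n$ are covered by enlarging the constant.

b) We first recall why $\sum_{i=1}^km_ie^{-\lambda_ix}$ is a ruin probability when the $\lambda_i>0$ are distinct, $m_i>0$ and $m_0=1-\sum m_i\ge0$. The function $\mu^*(s)=m_0+\sum m_i\lambda_i/(s+\lambda_i)$ decreases between its poles, so its zeros interlace with them. It follows that
$$1/\mu^*(s)=1+bs+\sum_ic_i\frac s{s+\beta_i},\qquad c_i,\beta_i>0.$$
If $m_0>0$, there are $k$ terms and $b=0$. If $m_0=0$, there are $k-1$ terms and $b>0$. By \eqref{PK}, this describes a process in $\PH_k$ with hyperexponential claims.

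For the upper bound we quantize a spectral measure, as in \cite{VAVZ}, but that of $\Psi$ rather than that of the ladder law. If the L\'evy density is completely monotone, $\phi$ is a complete Bernstein function, so $1/\phi$ is a Stieltjes function \cite[Thm 7.3]{SSV}. Hence $\Psi(x)=\int_0^1e^{-\lambda(t)x}dt$ for a nondecreasing $\lambda$ with values in $(0,\infty]$, where terms with $\lambda=\infty$ are read as $0$. The Riemann sum
$$\tilde\Psi(x)=\frac1{n+1}\sum_{i=1}^n\exp\Big(-\lambda\big(\tfrac i{n+1}\big)x\Big)$$
comes from $\PH_n$, and $0\le\Psi-\tilde\Psi\le1/(n+1)$.

For the lower bound take
$$\Psi_R(x)=\frac1{n+1}\sum_{j=0}^ne^{-R^jx},\qquad R\to\infty.$$
Let $\tilde\Psi_R$ have order $n$ and error $d_R\le1$. The function $U_R(s)=s\tilde\Psi_R^*(s)$ is rational of degree at most $n$. For $s>0$, the difference $U_R(s)-s\Psi_R^*(s)$ is an average of $\tilde\Psi_R-\Psi_R$. So its oscillation on $(0,\infty)$ is at most $d_R$, and $|U_R|\le2$ there.

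One of the $n+1$ annuli $R^{j-1/2}<|s|<R^{j+1/2}$ contains no pole of $U_R$. From any sequence $R\to\infty$ extract a subsequence along which $j$ is fixed, as is the number $k$ of poles on the inner side of that annulus. We may then write $U_R(R^js)=P_R(s)/Q_R(s)$, with $Q_R(s)\to s^k$. The polynomials $P_R$ have degree at most $n$ and are bounded on $[1,2]$, so they converge along a further subsequence.

The limit of $U_R(R^js)$ is thus a Laurent polynomial which is bounded on $(0,\infty)$, hence a constant. The corresponding limit for $\Psi_R$ is $(j+s/(s+1))/(n+1)$, whose oscillation is $1/(n+1)$. Therefore $\liminf d_R\ge1/(n+1)$. \qed

\section{Phase-type approximations and the golden ratio}\label{s:PH}

By Theorem \ref{t:ME} b), phase-type claims lose nothing in the worst case when the jumps are completely monotone. For general jumps the rate is slower.

\begin{thm}\label{t:PH}
Let $r=(\sqrt5-1)/2$. With the supremum taken over all spectrally negative L\'evy processes with positive mean,
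$$\boxed{\lim_{n\to\infty}\sqrt n\,\sup_XE_n^{PH}(X)=\sqrt{\frac{r^5}{2\pi}}\approx0.1198.}$$
The upper bound is achieved by unperturbed processes whose claims are mixtures of Erlang laws.
\end{thm}

Here is where the constant comes from. Suppose that $\nu$ has atoms of masses $v_1,\dots,v_m$ at sizes $z_1\gg\dots\gg z_m$, and put
\begin{equation}\label{aj}
N_0=1,\qquad N_j=1+v_1+\dots+v_j,\qquad a_j=v_j/N_j^2.
\end{equation}
Seen on the scale $z_j$, the ruin probability has a corner of size $a_j$. Spending $n_j$ phases on it leaves an error $a_j/\sqrt{2\pi n_j}$. Equalizing these errors leads to $\sum a_j^2$.

\begin{Lem}\label{l:gold}
We always have $\sum_{j=1}^ma_j^2\le r^5$. If $N_j=r^{-j}$, the sum equals $r^5(1-r^{2m})$.
\end{Lem}

{\bf Proof:} With $t=N_{j-1}/N_j$,
$$a_j^2=\big(N_{j-1}^{-2}-N_j^{-2}\big)\,\frac{t^2(1-t)}{1+t}.$$
The last factor is maximal on $[0,1]$ when $t^2+t=1$, that is at $t=r$. There it equals $r^5$, because $1-r=r^2$ and $1+r=1/r$. The first factors telescope. \qed

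{\bf Proof of the upper bound in Theorem \ref{t:PH}:} By Lemma \ref{l:red}, we may assume that $b=0$ and that $\nu$ has compact support in $(0,\infty)$. Fix $\eta\in(0,1/10)$. Below, $n$ exceeds a threshold which depends only on $\eta$.

{\bf Step 1: locating the corners.} Let $p=\lceil\eta^{-3}\rceil$ and $\theta=\eta/p$. Among the cells $[e^{l\theta},e^{(l+1)\theta})$, $l\in\mathbb Z$, remove one residue class of $l$ modulo $p$, chosen to have total $w$-measure at most $2\eta^3$. This is possible by \eqref{w}. What remains is a union of windows $[z,e^{\eta-\theta}z)$, separated by ratios $e^\theta$.

Call a window big if its $w$-measure is at least $\eta^4$. There are $m\le2\eta^{-4}$ big windows. Let $z_1>\dots>z_m$ be their left endpoints and $v_1,\dots,v_m$ their $\nu$-measures, and define $N_j$, $a_j$ by \eqref{aj}. Let $\nu^\circ$ be the restriction of $\nu$ to the complement of the big windows. A dyadic cell meets at most $C/\eta$ windows, so
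\begin{equation}\label{small}
\int_{[2^i,2^{i+1})}N^{-3/2}d\nu^\circ\le C\eta^3\qquad\text{for all }i.
\end{equation}

{\bf Step 2: the big windows.} Put
$$n_j=\big\lceil n\,(a_j^2/r^5+\eta/m)\big\rceil,\qquad \lambda_j=n_je^{-\eta}/z_j.$$
Then $n_j\ge\eta^5n/2$, and $\sum n_j\le(1+\eta)n+m$ by Lemma \ref{l:gold}.

Replace a claim $z$ of window $j$ by an Erlang claim $Y$ of rate $\lambda_j$, whose shape is $\lambda_jz$ rounded up or down at random so that $\E Y=z$. Window $j$ then uses at most $n_j$ phases. Call the resulting process $\hat X$. (If $m=0$, then $\hat X=X$.)

The function $x\mapsto\E(Y-x)_+-(z-x)_+$ is nonnegative, and its integral is $\frac12\operatorname{Var}Y$. It is bounded by $\frac12\E|Y-z|$, and also by $\operatorname{Var}Y/(4|x-z|)$. Here $\operatorname{Var}Y\le Cz_j^2/n_j$. By the central limit theorem, $\frac12\E|Y-z|\le(1+\eta)z/\sqrt{2\pi n_j}$.

Put $\zeta=\theta/10$, and integrate against $\Pi(dz)$. The change $D_j$ in $T$ satisfies
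$$0\le D_j\le\frac{(1+\eta)v_j}{\sqrt{2\pi n_j}},\qquad \int D_j\le\frac{Cv_jz_j}{n_j}.$$
Moreover, $D_j\le Cv_j/(\zeta n_j)$ at distance at least $\zeta z_j$ from the window.

Since all $D_j\ge0$, \eqref{pert} gives $\hat F\le F$. Let $G=\mu*\hat\mu$. By Lemma \ref{l:reg} b),
$$F(\zeta z_j)\le\frac1{(1-\zeta)N_j},\qquad\text{so}\qquad G[0,\zeta z_j]\le\frac1{(1-\zeta)^2N_j^2}.$$
If two summands add up to $y$, one of them is at least $y/2$. So by Lemma \ref{l:reg} c) and a), the density of $G$ at $y>\zeta z_j$ is at most
$$16F(y)\hat F(y)/y\le C/(\zeta z_jN_j).$$
Let $U_j$ be the $2\zeta z_j$-neighbourhood of window $j$. Splitting $G$ at $\zeta z_j$, and using $v_j\le N_j$, we get
\begin{equation}\label{win}
0\le G*D_j(x)\le(1+C\eta)\frac{a_j}{\sqrt{2\pi n_j}}\,1_{U_j}(x)+\frac C{\zeta n_j}.
\end{equation}
The sets $U_j$ are disjoint, because the gap below window $j$ has length at least $\theta z_j/2>4\zeta z_j$. Hence, with $C_\eta$ depending only on $\eta$,
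$$0\le\hat\Psi-\Psi\le(1+C\eta)\sqrt{\frac{r^5}{2\pi n}}+\frac{C_\eta}n.$$

{\bf Step 3: the other claims.} Apply Proposition \ref{p:con} (ii) to $\hat X$ and $\nu^\circ$, with $\eps=\eta/\sqrt n$. In Step 2 we have $P[Y\ge z]\ge1/3$, again by the central limit theorem, and so $\hat N\ge N/3$. By \eqref{small} and \eqref{w}, the weights in the proposition satisfy $\sum w_i^2\le C\eta^3$. This step therefore costs at most $C\sqrt n/\eta+C\eta n$ phases, and adds an error of at most $C\eta/\sqrt n$.

Altogether, at most $(1+C\eta)n$ phases give an error of at most $(\sqrt{r^5/2\pi}+C\eta)/\sqrt n$, uniformly in $X$. Let $n\to\infty$, and then $\eta\to0$. \qed

\section{The least favourable processes}\label{s:low}

The lower bound in Theorem \ref{t:PH} follows from the next theorem and Lemma \ref{l:gold}, on taking $N_j=r^{-j}$ and letting $m\to\infty$.

\begin{thm}\label{t:low}
Fix $v_1,\dots,v_m>0$, and let $X_n$ be the \CL process with $\nu=\sum_{j=1}^mv_j\delta_{n^{-j}}$. Then, with $a_j$ as in \eqref{aj},
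$$\liminf_{n\to\infty}\sqrt n\,E_n^{PH}(X_n)\ge\Big(\frac1{2\pi}\sum_{j=1}^ma_j^2\Big)^{1/2}.$$
\end{thm}

The variance bound of \cite{AS} does not suffice for this, since a few outlying claims could account for all the variance. We need a local version of it. The proof uses the last exit decomposition which underlies loop-erased random walks \cite{LL}. Let $\Lambda_h(t)=(1-|t|/h)_+$, and let $\xi$ be standard normal. Phase-type laws may have an atom at $0$.

\begin{Lem}\label{l:conc}
Fix $K,y,\beta>0$. If $Z_n$ is phase-type with at most $\beta n$ phases, and $y_n\ge y$, then
$$\limsup_n\E\Lambda_{K/\sqrt n}(Z_n-y_n)\le\max\big\{\tfrac12,\ \E\Lambda_K(y\xi/\sqrt\beta)\big\}.$$
\end{Lem}

{\bf Proof:} Start the underlying chain at a state with holding rate $q$. Let $\gamma$ be the defective law of the duration of an excursion which returns to that state. The time of the last exit from the state has transform $1/(1+\chi(s))$, where
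$$\chi(s)=\frac{s+q\int(1-e^{-st})\,\gamma(dt)}{q(1-\|\gamma\|)}$$
is a Bernstein function. The remaining lifetime is independent of this time. It is phase-type with one phase fewer, being the lifetime of the chain conditioned to avoid the state.

By induction, $\sqrt nZ_n$ is a mixture of variables $S$ with
$$\psi(s):=-\log\E e^{-sS}=\sum_{l=1}^k\log(1+\chi_l(s)),\qquad k\le\beta n.$$
It suffices to treat a sequence of such variables. Each $\psi$ is a Bernstein function without drift, so $\psi(s)=\int(1-e^{-st})\,\ell(dt)$ for a L\'evy measure $\ell$. Since $\chi_l''\le0$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{AS}
\int t^2e^{-st}\ell(dt)=-\psi''(s)\ge\frac{\psi'(s)^2}{\beta n}.
\end{equation}
This is the Aldous-Shepp inequality for the tilted law.

Put $u_n=\sqrt n\,y_n$, and pass to a subsequence which realizes the upper limit of $\E\Lambda_K(S-u_n)$. We may assume that $P[|S-u_n|<K]>1/2$ along it. Write $S=S'+S''$, where $S''$ is the sum of the jumps larger than $2K$.

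The variance of $S'$ stays bounded. Otherwise $S'$, whose jumps are bounded, would be asymptotically normal along a subsequence, and $P[|S-u_n|<K]$ would tend to $0$ there.

The partial sums of the jumps of $S''$ visit an open interval of length $2K$ at most once. So the probability that $S''$ lies in such an interval is at most the largest atom of the Poisson law of the number of jumps. This shows that $\ell(2K,\infty)$ stays bounded. If the interval does not contain $0$, only the atoms at $1,2,\dots$ count, and these are at most $1/e$. Therefore
$$P[S'>u_n-K]\ge1/2-1/e,$$
and Chebyshev's inequality gives $\E S'\ge u_n-O(1)$.

For fixed $s>0$ we get $\psi'(s)\ge\E S'-s\operatorname{Var}S'\ge y\sqrt n-O(1)$. By \eqref{AS},
$$\liminf\int t^2e^{-st}\ell(dt)\ge y^2/\beta.$$
Since $\int(t^2\wedge1)\,\ell(dt)$ is bounded, the part $t>\eps$ of this integral tends to $0$ as $s\to\infty$, uniformly in $n$. Thus $\liminf\int_{t\le\eps}t^2\ell(dt)\ge y^2/\beta$ for every $\eps>0$, and hence also for some sequence $\eps=\eps_n\to0$.

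Along a subsequence, the centred sum of the jumps not exceeding $\eps_n$ converges in law to $\sigma\xi$, with $\sigma\ge y/\sqrt\beta$. This sum is independent of the other jumps, and $\Lambda_K$ is bounded and Lipschitz. So the upper limit is at most
$$\sup_x\E\Lambda_K(\sigma\xi-x)=\E\Lambda_K(\sigma\xi)\le\E\Lambda_K(y\xi/\sqrt\beta).$$
The equality holds because $\Lambda_K$ and the normal density are symmetric and unimodal. \qed

{\bf Proof of Theorem \ref{t:low}:} Suppose that, along a subsequence, $\tilde X_n\in\PH_n$ has error at most $c/\sqrt n$, where $c>0$. We must show that $2\pi c^2\ge\sum a_j^2$.

Fix $\eta\in(0,1/10)$. The claims of $\tilde X_n$ are lifetimes of a chain with at most $n$ states. Let $V_j$ be the set of states from which the lifetime lies in $[\eta n^{-j},2n^{-j}]$ with probability greater than $1/2$. These sets are disjoint for $n>2/\eta$. Along a further subsequence,
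\begin{equation}\label{beta}
|V_j|/n\to\beta_j,\qquad \sum_j\beta_j\le1.
\end{equation}
Now fix $j$ and $K>0$, and take $n^{-j}$ as monetary unit. Put $h=K/\sqrt n$ and
$$\Delta F=2F(1)-F(1-h)-F(1+h).$$
The bound on the oscillation gives
\begin{equation}\label{sec}
\Delta F-\Delta\tilde F\le2c/\sqrt n.
\end{equation}
Steps 1 and 2 apply both to $X_n$ and to $\tilde X_n$, and we omit the tildes in them.

{\bf Step 1: the limit of the claims.} For $X_n$ we have $\phi(s)\to N_{j-1}+v_ju(s)$ for all $s>0$. The same holds for $\tilde X_n$, since the two transforms $1/\phi$ differ by at most $c/\sqrt n$. By \eqref{PK} and the continuity theorem,
$$b+\int_0^xT\to\int_0^xT_\infty\quad(x>0),\qquad T_\infty(x)=N_{j-1}-1+v_j(1-x)_+.$$
As $T$ is monotone and convex, we may differentiate twice. Thus $T\to T_\infty$ on $(0,\infty)$, and
\begin{equation}\label{tail}
\Pi(x,\infty)\to v_j1_{\{x<1\}}\qquad(x>0,\ x\ne1).
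\end{equation}

Let $M=1+\nu(\eta,\infty)$ and $g(x)=\Pi(x\vee\eta,\infty)$ for $x\ge0$. Let $T_0$ be the part of $T$ due to the claims not exceeding $\eta$. On $(0,\eta]$ we have $T(x)=T_0(x)+M-1-xg(0)$, and $T_0(\eta)=0$. Hence
$$g(0)\to v_j,\qquad M\to N_j,\qquad b+\int T_0\to0.$$
Let $\mu_0$ be the measure with transform $1/(M+bs+sT_0^*(s))$. Then $M\mu_0$ is the aggregate loss law of the process $(b/M,\nu|_{(0,\eta]}/M)$. Its mean is $(b+\int T_0)/M$, which tends to $0$.

{\bf Step 2: the second difference.} Since $\phi=1/\mu_0^*-g^*$,
$$\mu=\mu_0+\mu_0^{*2}*g+\mu_0^{*2}*\mu*g*g.$$
By Lemma \ref{l:reg} c), the density of $\mu_0$ tends to $0$ uniformly on $[1/2,2]$. So the first term contributes $o(h)$ to $\Delta F$. The function $g*g$ is Lipschitz with constant $2g(0)^2$, so the third term contributes $O(h^2)$.

For the second term, the primitive of $g$ is $\int_{z>\eta}(x_+-(x-z)_+)\,\Pi(dz)$. The part $x_+$ contributes $o(h)$, because $\mu_0^{*2}[1/2,\infty)\to0$. What remains is
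\begin{equation}\label{Del}
\frac{\Delta F}h=\int\!\!\int_{z>\eta}\Lambda_h(z+t-1)\,\Pi(dz)\,\mu_0^{*2}(dt)+o(1).
\end{equation}
For $X_n$ itself, the first moment of $\mu_0$ is $O(1/n)=o(h)$, and $\Pi\{1\}=v_j$. So $\Delta F/h\to a_j$.

{\bf Step 3: only the phases in $V_j$ help.} Let $\eta+Z$ be a claim of $\tilde X_n$, conditioned to exceed $\eta$. Then $Z$ is a lifetime of the same chain, with another initial law. By \eqref{tail}, $Z\to1-\eta$ in probability.

Write $Z=Z'+Z''$, where $Z'$ is the first time at which the chain is outside $V_j$ or absorbed. By the definition of $V_j$, given the past we have $Z''\notin[\eta,2]$ with probability at least $1/2$. Hence
$$P[Z'\le1-3\eta]\le2P[Z<1-2\eta\ \text{ or }\ Z>2]\to0,$$
and so $P[Z''>3\eta]\to0$.

Given the state at time $Z'$, the variables $Z'$ and $Z''$ are independent. By Doob's transform, $Z'$ is then phase-type with at most $|V_j|$ phases. In \eqref{Del} we may restrict to $t\le\eta$ and $Z''\le3\eta$, at a cost $o(1)$. The integrand becomes $\Lambda_h(Z'-y')$, with $y'=1-\eta-t-Z''\ge1-5\eta$.

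The total mass in \eqref{Del} is $g(0)/M^2\to a_j$. Lemma \ref{l:conc} holds for arbitrary sequences, so it applies uniformly in the conditioning. For every $\beta>\beta_j$ and all large $K$, it gives
$$\limsup\frac{\Delta\tilde F}h\le a_j\,\E\Lambda_K\big((1-5\eta)\xi/\sqrt\beta\big).$$
Combining this with \eqref{sec} and Step 2, we get
$$2c\ge a_j\,\E\min\big\{K,\ (1-5\eta)|\xi|/\sqrt\beta\big\}.$$
Let $K\to\infty$ and then $\beta\downarrow\beta_j$. Since $\E|\xi|=\sqrt{2/\pi}$, we obtain $2\pi c^2\beta_j\ge(1-5\eta)^2a_j^2$. Sum over $j$, use \eqref{beta}, and let $\eta\to0$. \qed

\section{Examples and open questions}\label{s:ex}

\begin{ex}
{\bf Deterministic claims.} For $m=1$, the process $X_n$ is the M/D/1 model up to scale, and $a_1=\rho(1-\rho)$. Theorem \ref{t:low}, together with \eqref{win} for a single window and $n_1=n$, gives
$$E_n^{PH}\sim\frac{\rho(1-\rho)}{\sqrt{2\pi n}}.$$
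The worst load is $\rho=1/2$, with constant $0.0997$. So a single deterministic claim size is not the least favourable case. For $N_j=r^{-j}$ and $m=2,3,4$ scales, Theorem \ref{t:low} gives the constants $0.1107$, $0.1164$ and $0.1185$, against the limit $0.1198$.
\end{ex}

\begin{ex}
{\bf Moments alone give no uniform rate.} Our construction uses the L\'evy measure, and finitely many cumulants cannot replace it. Take $\nu=M\delta_1$ and $\nu'=M\delta_R$. As $R\to\infty$, the uniform distance between their ruin probabilities tends to $M/(M+1)$.

On $[S,2S]$, add to $\nu$ the density $\eta/S$, and add to $\nu'$ the density $(\eta+Q(z/S))/S$. Here $Q$ is the polynomial of degree less than $k$ with
$$\int_1^2t^iQ(t)\,dt=M(1-R^i)S^{-i},\qquad 0\le i<k.$$
For large $S$ the second density is positive. The two processes now have the same premium rate and the same first $k$ cumulants. By \eqref{pert}, each ruin probability has moved by at most $\eta$. Since $M$ and $\eta$ are arbitrary, any approximation computed from these data has worst case uniform error at least $1/2$, whatever $k$ is.
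\end{ex}

\begin{Qu}
Theorem \ref{t:ME} determines the matrix exponential rate, but not its constant. Is $\sup_XE_n^{ME}(X)$ equal to $1/(n+1)$, as it is for completely monotone jumps?
\end{Qu}

\begin{Qu}
The proof of Theorem \ref{t:low} uses that the claims are phase-type. How much can be gained by fitting an arbitrary phase-type law to the ladder heights, or directly to $L$?
\end{Qu}

\end{document}
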